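# Masked Diffusion Models Sample Every Probabilistic Context-Free Grammar with $\tilde O(\sqrt L)$ Network Calls in Total

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models (MDMs) write several tokens per network call, but tokens written together are drawn independently and can contradict each other. Under the standard random unmasking order, getting a whole sequence of length $L$ right can take $\Omega(L)$ calls, even for a hidden Markov model. We ask whether a better order removes this cost for languages with nested, long-range structure. We prove that it does for every probabilistic context-free grammar. One sampler, which is not given the grammar and never revises a token, reaches total KL error $\epsilon$ with $\tilde O(\sqrt{L/\epsilon})$ calls, including those spent on choosing the order. The grammar may be ambiguous, and no mixing or positivity condition is needed. The bound is optimal up to logarithmic factors: with substantially fewer steps, every unmasking rule produces invalid sequences on some grammar. Adaptivity is also necessary, since on one fixed grammar every order chosen in advance needs $\Omega(L/\log L)$ steps for bounded KL error.

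## 1 Introduction

Masked diffusion models generate text by repeatedly replacing masks with tokens (Sahoo et al., 2024; Ou et al., 2024). An auto-regressive model needs $L$ network calls for $L$ tokens, whereas an MDM can fill many positions in one call. In return, it ignores the dependence among those positions.

Feng et al. (2025) showed that the cost of doing so depends on the metric. For $n$-gram languages, revealed tokens form *separators* that cut the sequence into independent parts. Only simultaneous draws inside one part cause error, and a constant number of steps gives near-optimal perplexity. For correctness of the whole sequence, they built a hidden Markov model (HMM) in which pairs of tokens share random bits, and proved that random-order unmasking needs $\Omega(L)$ steps on it.

Their example becomes easy once the sampler knows which tokens are paired. Programs and formulas are harder. Their pairing comes from a parse tree that is unobserved and changes from sample to sample, and it can carry $\Theta(L)$ bits across a single cut. This raises our question: **how many network calls does an MDM need to generate a context-free language correctly, if it may choose the unmasking order?** To our knowledge, no bound of the form $L^{1-c}$ was known.

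We first prove that $\tilde O(\sqrt L)$ calls suffice. The proof uses an analogue of the separators of Feng et al. Cut the sequence into about $\sqrt L$ blocks. A small set of parse-tree nodes acts as a hidden separator, and given these nodes all dependence between blocks is *pairwise*, as in their hard example. The sampler never sees the nodes. However, pairwise dependence makes mutual information almost additive over intervals. This lets us reveal positions in an order along which the information between two blocks cannot jump. The sampler can therefore detect a dependent pair while the dependence is still weak, and schedule the two blocks apart.

We then show that the square root cannot be improved by any unmasking rule, and that it cannot be reached by an order fixed in advance.

## 2 Related Work

**Unmasking schedules.** Li and Cai (2025), Lavenant and Zanella (2025), Chen et al. (2025) and Zhao and Cai (2026) analyze random orders. Their step bounds are sublinear when the total correlation or the dual total correlation is suitably small. Both quantities are $\Theta(L)$ for random palindromes. Ben-Hamu et al. (2025) give the error decomposition for adaptive rules that we use.

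**Structured targets.** Bansal et al. (2026) sample finite-order Markov chains in logarithmically many steps. Wen et al. (2026) define *serial depth*, the fewest steps needed by a deterministic adaptive rule that knows the target, and determine it for several families. It is nearly linear for some binary distributions and $\Theta(\sqrt L)$ for one-hot blocks.

The closest work on unknown structure is by Kawata et al. (2026), who ask whether discovery and generation together can take $o(L)$ calls. They obtain an exponent between $2/3$ and $7/9$ for distributions that factorize over a fixed unknown forest on the tokens, under regularity conditions. Like them, we share calls among many dependence tests by hashing. Their class is incomparable with ours, where the tree is random and its labels are latent.

**Other cost models.** Anari et al. (2024; 2025) sample arbitrary distributions in $\tilde O(L^{2/3})$ and $\tilde O(\sqrt L)$ parallel rounds. These methods make many calls per round and reject drafts, and their bounds on total calls are $\tilde O(L)$. We count every call and reject nothing. Mündler et al. (2025) enforce a known grammar during diffusion decoding, which addresses validity rather than the output distribution.

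**Techniques.** Cutting a parse tree into fragments with one hole is classical (Ruzzo, 1980). We also borrow random delays from packet routing (Leighton et al., 1994), exponential shifts from graph decomposition (Miller et al., 2013), and the null-space argument for $\ell_1$ recovery (Cohen et al., 2009).

## 3 Masked Diffusion Language Model

Let $q$ be a distribution on $\mathcal V^L$, let $X\sim q$, and write $x_A$ for the tokens at positions $A\subseteq[L]$.

**Forward and reverse processes.** The forward process masks tokens independently. The optimal reverse model returns the conditional marginals $q(x_i\mid x_A)$ of the masked positions (Ou et al., 2024). A *call* shows some tokens $x_A$ to the trained network and receives $p_\theta(x_i\mid x_A)$ for all $i\notin A$.

**Inference.** A sampler starts from the fully masked sequence and makes two kinds of calls.

- An *unmasking step* shows all tokens generated so far, selects a set of masked positions, and draws their tokens independently from the returned marginals. These tokens are final.
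- A *probe* shows a subset of the generated tokens and only reads the output.

The choices may be randomized and may depend on everything seen so far.

## 4 Theoretical Analysis

### 4.1 Notations and Problem Setting

Logarithms are natural, $L\ge2$, and constants in $O(\cdot)$ are absolute. We write $z_\pm=\max(\pm z,0)$.

**Definition 4.1 (Context-Free Distribution).** Fix a set $\mathcal N$ of nonterminals with a start symbol. A *parse tree* is a full binary tree with leaves $1,\dots,L$ from left to right. Its nodes are labeled in $\mathcal N$, its root carries the start symbol, and each leaf emits a token. The *span* of a node is the interval of leaves below it.

The weight of a tree is a product of nonnegative factors, one per node. The factor of an internal node depends on the labels and spans of that node and its two children. The factor of a leaf depends on its label, position and token. Draw a tree with probability proportional to its weight. The law of its tokens is a *context-free distribution of size* $g=|\mathcal N|+|\mathcal V|$.

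After the usual conversion to Chomsky normal form, this covers every probabilistic context-free grammar conditioned on length $L$. It also covers HMMs with position-dependent parameters, and it is closed under conditioning on a prompt.

**Metrics.** For an output distribution $p$, the sequence error rate of Feng et al. is $\operatorname{SER}(p)=1-p(\operatorname{supp}q)$. We bound the KL divergence of the whole sequence. This is stronger, because
$$\operatorname{SER}(p)\le-\log p(\operatorname{supp}q)\le D_{\rm KL}(q\|p).$$

### 4.2 MDMs Can Generate Context-Free Languages with About $\sqrt L$ Calls

We use the accuracy condition of Feng et al.

**Assumption 4.2 (Learning with Small Error).** Whenever $q(x_A)>0$ and $i\notin A$,
$$D_{\rm KL}\big(q(x_i\mid x_A)\,\|\,p_\theta(x_i\mid x_A)\big)\le\epsilon_{\rm learning}.$$

**Theorem 4.3 (Efficient Generation of Context-Free Languages).** For all $L$, $g$ and $\epsilon\in(0,1)$ there is a sampler, depending only on these three numbers, that makes at most
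$$O\Big(\sqrt{L\log(gL)/\epsilon}\;\log^4L\Big)$$
calls on every run, probes included. For every context-free distribution $q$ of size at most $g$, under Assumption 4.2 with $\epsilon_{\rm learning}\le1/L$, its output distribution satisfies
$$\operatorname{SER}(p)\le D_{\rm KL}(q\|p)\le\epsilon+L\epsilon_{\rm learning}.$$

The proof is in Appendix B. The term $L\epsilon_{\rm learning}$ also appears when tokens are generated one at a time.

The sampler divides the sequence into blocks and assigns the positions to $O(\log L)$ random levels. Before each level, it uses probes to estimate how strongly the generated parts of different blocks depend on each other. It then colors the blocks with five colors so as to separate dependent pairs. Blocks of one color are extended in parallel, one token per block per step, each after a random delay. The planning consists of a linear program and a weighted matching problem per level.

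The proof bounds the KL divergence averaged over the sampler's seed. Fixing a good seed shows that every context-free distribution of polynomial size has serial depth $\tilde O(\sqrt L)$ at any fixed positive error.

### 4.3 MDMs Cannot Use Fewer Steps or a Fixed Order

**Theorem 4.4 (SER Bound for Every Unmasking Rule).** For every $1\le R\le L/4$ there is a binary context-free distribution of constant size with the following property. Given exact marginals, every sampler with at most $R$ unmasking steps has
$$\operatorname{SER}(p)\ge1-\exp\big(-L/(512R^2)\big),$$
even if it is randomized, adaptive, knows $q$, and makes unlimited probes.

Thus worst-case error $\epsilon\le1/2$ requires $\Omega(\min\{L,\sqrt{L/\epsilon}\})$ steps, and Theorem 4.3 is tight in both $L$ and $\epsilon$ up to logarithmic factors. The example is the one-hot family of Wen et al. (2026, Theorem 16). They prove the square-root bound for deterministic rules under KL divergence, and Appendix C.1 extends it to SER and randomized rules.

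**Theorem 4.5 (KL Bound for Fixed Orders).** There is one fixed weighted grammar over three tokens such that, for every $L$, every sequence of $R$ unmasking sets chosen in advance gives, with exact marginals,
$$D_{\rm KL}(q\|p)\ge\Big(\frac L{8R}-\frac14\Big)\log2-\log L.$$

The proof is in Appendix C.2. By averaging, the same bound holds for the seed-averaged KL divergence of any random order that ignores the generated tokens. Such orders need $\Omega(L/\log L)$ steps for bounded error under this criterion, even when they are tailored to the grammar.

## 5 Conclusion and Limitations

The worst-case cost of generating a context-free language by parallel unmasking is $\tilde\Theta(\sqrt L)$ network calls, and the order must react to the generated text.

The result is asymptotic. Its constants and logarithmic factors are large, and we report no experiments. It counts calls rather than arithmetic, so it does not by itself imply a speedup over cached auto-regressive decoding. The probes rely on accuracy at structured masking patterns, which Assumption 4.2 grants but training may not. Finally, Theorem 4.4 concerns samplers that draw tokens independently within a step, and its grammar has weights that depend on position and length. The best exponent for a fixed grammar remains open.

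# Appendix

## A Auxiliary Lemmas

The total correlation of $Y_1,\dots,Y_K$ is $\operatorname{TC}=\sum_aH(Y_a)-H(Y_1,\dots,Y_K)$. For $X\sim q$ and disjoint sets $A,A'$, the surprisal and the pointwise mutual information are the random variables
$$s(A)=-\log q(X_A),\qquad \iota(A;A')=s(A)+s(A')-s(A\cup A').$$
Note that $\iota(A;A')\le s(A)$.

**Lemma A.1 (Tail Bounds).** Let $t\ge0$.

1. If $\mathbb Ee^{-Y}\le1$, then $\Pr(Y<-t)\le e^{-t}$ and $\mathbb EY_-\le1$. This applies to every pointwise mutual information.
2. If $W$ has law $P$ on at most $M$ values, then $\Pr(-\log P(W)>\log M+t)\le e^{-t}$.
3. If $N$ is a sum of independent indicators with mean $\mu$, then each of the events $N>2\mu+t$ and $\mu>2N+2t$ has probability at most $e^{-t}$.

*Proof.* Part 1 follows from Markov's inequality and $y_-\le e^{-y}$. Part 2 sums at most $M$ probabilities below $e^{-t}/M$. Part 3 is Markov's inequality with $\mathbb Ee^N\le e^{2\mu}$ and $\mathbb Ee^{-N}\le e^{-\mu/2}$. ∎

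To *run a sampler along $X$* means to replace each of its draws by the corresponding token of $X\sim q$. All expectations in Appendix B refer to this run, with the seed independent of $X$ and of its parse tree.

For a fixed seed, whether the run reaches a state $(A,x_A)$ depends only on $X_A$. Conditioning on the history is therefore the same as conditioning on $X_A=x_A$. The *cost* of a step taken from this state is the total correlation, under $q(\cdot\mid x_A)$, of the tokens it unmasks.

**Lemma A.2 (KL Decomposition; Ben-Hamu et al., 2025).** For a fixed seed, $D_{\rm KL}(q\|p)$ is at most the expected total cost plus $L\epsilon_{\rm learning}$. With exact marginals it equals the expected total cost.

*Proof.* Suppose that step $t$ of the run along $x$ shows $A_t$ and unmasks $M_t$. Then
$$q(x)=\prod_tq(x_{M_t}\mid x_{A_t}),\qquad p(x)=\prod_t\prod_{i\in M_t}p_\theta(x_i\mid x_{A_t}).$$
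Insert the factors $q(x_i\mid x_{A_t})$ into $\log(q(x)/p(x))$ and take conditional expectations step by step. This gives the costs plus $L$ terms, each bounded by Assumption 4.2. ∎

The next lemma extends the total-correlation bound of Chen et al. (2025) from single tokens to streams of tokens.

**Lemma A.3 (Random Delays).** Let $Y_1,\dots,Y_K$ be finite sequences of tokens, and let $\tau$ be the total correlation of these $K$ sequences. Draw independent delays with $\Pr(d_a=j)=(1-\gamma)\gamma^j$ for $j\ge0$, where $\gamma=1-1/D$ and $D>1$. At step $t\ge1$, unmask token number $t-d_a$ of each $Y_a$ that has such a token. The expected total cost is at most $\tau/D$.

*Proof.* Pad each sequence with constants in both directions. For $u\in\mathbb Z^K$, let $f(u)$ be the total correlation of the $K$ prefixes ending at $u_1,\dots,u_K$. Put $\partial_af(u)=f(u+e_a)-f(u)$. This is the mutual information between the next token of $Y_a$ and the other prefixes, given the prefix of $Y_a$. It is nonnegative and nondecreasing in $u_b$ for $b\ne a$.

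Let $u^t=t\mathbf1-d$. Expanding the entropies, the expected cost of step $t+1$ for fixed $d$ is
$$f(u^{t+1})-f(u^t)-\sum_a\partial_af(u^t).$$
Since $f(u^0)=0$ and $f(u^t)=\tau$ for large $t$, the expected total cost is at most $\tau-Q$, where
$$Q=\mathbb E\sum_{t\ge1}\sum_a\partial_af(u^t).$$

Raising one coordinate at a time and using monotonicity gives $f(u^t)-f(u^{t-1})\le\sum_a\partial_af(u^t-e_a)$. Subtracting $e_a$ from $u^t$ replaces $d$ by $d+e_a$, whose probability mass function is at most $1/\gamma$ times that of $d$. Summing over $t$ and taking expectations gives $\tau\le Q/\gamma$. Hence $\tau-Q\le(1-\gamma)\tau$. ∎

## B Proof for Theorem 4.3

After defining the sampler, we proceed as follows.

- Given a short description of the parse tree, dependence between blocks is pairwise and sparse (Lemma B.4).
- Mutual information is therefore almost additive over intervals (Lemma B.6), and it grows slowly from level to level (Lemma B.7).
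- The probes find a coloring that separates almost all dependence among generated tokens (Lemmas B.8 and B.9).
- So the new tokens of one color have small total correlation (Lemma B.10), and random delays make the error small.

**Parameters.** Put $\lambda=500\log(gL)$. Let $m=2^k$ be the least power of two that is at least $\sqrt{L\lambda/\epsilon}\,\log^2L$. If $m\ge L$, generating one token per step proves the theorem, so assume $m<L$.

Let $K=\lceil L/m\rceil$. Block $a\in[K]$ is the integer interval $B_a=((a-1)m,am]$, where positions beyond $L$ carry no token. Let $D=C_0m$, for a large absolute constant $C_0$ fixed at the end. Call a graph *sparse* if its edges can be oriented with all out-degrees at most two.

**Definition B.1 (Seed and Levels).** Each dyadic interval $I\subseteq(0,Km]$ of length at most $m$ receives a shift $\xi_I$, with $\Pr(\xi_I=j)=2^{-j-1}$ for $j\ge0$. Each block receives a delay $d_a$ as in Lemma A.3. All these variables are independent. Set
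$$\sigma(i)=\sum_{I\ni i}\xi_I,\qquad U_h=\{i\in[L]:\sigma(i)\ge h\},\qquad\sigma_{\max}=\max_{i\in[L]}\sigma(i).$$

**Definition B.2 (Tests and Coloring).** Suppose the tokens in a set $U$ have been generated. For disjoint $T,S\subseteq[K]$, the *test* $(T,S)$ consists of $m$ probes. Probe $u$ shows $U\cap B_b$ for every $b\in S$, and the first $u-1$ positions of $U\cap B_a$ for every $a\in T$.

For $a\in T$, let $\ell_a(T,S)$ be the sum over $u\le|U\cap B_a|$ of the negative log-probability that probe $u$ gives to the $u$-th token of $U\cap B_a$.

Fix a family $\Pi$ of $O(\log L)$ maps $[K]\to[34]$ such that any two distinct blocks collide under at most a $1/17$ fraction of them. Random maps have this property with positive probability, by a Chernoff bound and a union bound. Run all tests $(\pi^{-1}(r),\emptyset)$ and $(\pi^{-1}(r),\pi^{-1}(r'))$ with $\pi\in\Pi$ and $r\neq r'$. There are $n=O(\log L)$ of them.

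For $a\ne b$, let $\Pi_{ab}=\{\pi:\pi(a)\ne\pi(b)\}$. Let $y_{ab}$ be the average over $\pi\in\Pi_{ab}$ of
$$\ell_a(T,\emptyset)-\ell_a(T,S),\qquad T=\pi^{-1}(\pi(a)),\quad S=\pi^{-1}(\pi(b)).$$
Let $\phi_{abc}$ be the fraction of $\pi\in\Pi_{ab}$ with $\pi(c)=\pi(b)$. Then $\phi_{abb}=1$, and $\phi_{abc}\le1/16$ for $c\ne b$. For a symmetric matrix $\Delta$ with zero diagonal and any matrix $M$, define
$$(\Phi\Delta)_{ab}=\sum_c\phi_{abc}\Delta_{ac},\qquad\|\Delta\|_1=\sum_{a<b}|\Delta_{ab}|,\qquad\|M\|_*=\sum_a\max_{b\ne a}|M_{ab}|.$$

The coloring is computed in three steps, with ties broken by a fixed rule.

1. Find a symmetric $\hat F$ with zero diagonal that minimizes $\|\hat F\|_1+4\|y-\Phi\hat F\|_*$. This is a linear program.
2. Find a sparse graph $\hat G$ on $[K]$ that maximizes $\sum_{ab\in\hat G}|\hat F_{ab}|$. This is a weighted matching of edges to two slots at each endpoint.
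3. Properly color $\hat G$ with five colors. This is possible because every subgraph has a vertex of degree at most four.

If some $\ell_a$ is infinite, use any coloring. This almost surely does not happen in the run along $X$.

**Definition B.3 (The Sampler).** Draw the seed. For $h=\sigma_{\max},\dots,0$, do the following.

1. Color the blocks by Definition B.2 with $U=U_{h+1}$.
2. For each color in turn, perform a *stage* of $m+\max_ad_a$ unmasking steps. Step $t$ unmasks position number $t-d_a$ of $(U_h\setminus U_{h+1})\cap B_a$, if it exists, in every block $a$ of that color.

At the end of the proof we discard the seeds that would use too many calls.

We begin the analysis by identifying the hidden separators.

**Lemma B.4 (Pairwise Decomposition).** Let $X$ be context-free of size at most $g$ and length at most $L$, and partition its positions into $K$ intervals, called blocks. There is a set $Z$ of at most $4K$ *pieces*, determined by the parse tree, with the following properties.

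1. Each piece belongs to a fixed universe of fewer than $(gL)^4$ possible pieces. A piece $e$ specifies two intervals $\alpha_e<\beta_e$, its *arms*, one of which may be empty. Each arm lies inside one block, and the arms of the pieces in $Z$ partition the positions.
2. Given $Z$, the tokens of different pieces are independent, and those of piece $e$ have a law $q_e$ that depends only on $e$. Up to inserting one constant token between the arms, $q_e$ is context-free of size at most $g$ and length at most $L$.
3. Say that $e$ *joins* blocks $a\neq b$ if it has a nonempty arm in each. The graph $G$ of joined pairs is sparse.
4. If $W_a$ is the set of pieces that meet block $a$, then $\sum_aH(W_a)\le36K\log(gL)$.

*Proof.* For each of the $K-1$ cuts between blocks, mark the lowest common ancestor of the two leaves next to the cut. Close the marked set under lowest common ancestors. This gives at most $2(K-1)$ marked nodes.

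Let $v$ be the root or a child of a marked node. There are at most $4K$ such nodes. If the subtree of $v$ has no marked node, its *fragment* is the whole subtree, with the span of $v$ as its only arm. Otherwise the subtree has a unique highest marked node $u$, by closure. The fragment is then the subtree of $v$ with a hole at $u$, and its arms are the parts of the span of $v$ to the left and right of the span of $u$.

The piece records the label and span of $v$, and those of $u$ if it exists. We drop pieces with no positions. There are at most $gL^2(gL^2+1)<(gL)^4$ possible pieces. Two adjacent leaves of one arm have their lowest common ancestor inside the fragment, so it is unmarked and they lie in the same block. This proves part 1.

Condition on the labels and spans of the marked nodes and their children. Every tree containing these nodes has the same marked set. Such trees correspond bijectively to free choices of one fragment per piece, and the weight factorizes over these choices. The fragments are therefore independent, with laws determined by their pieces. This remains true when we condition only on $Z$. Replacing the hole by one leaf, which must carry the label of $u$ and emits a constant token, shows that $q_e$ is context-free. This proves part 2.

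If two pieces joined $a,b$ and $c,d$ with $a<c<b<d$, the spans of their top nodes would overlap without being nested, which is impossible. Hence $G$ is outerplanar, and each of its subgraphs has a vertex of degree at most two. Removing such vertices in turn gives the orientation in part 3.

Finally, encode $W_a$ as a list of pieces followed by a stop symbol. This gives $H(W_a)\le4\log(gL)\,\mathbb E(|W_a|+1)$. Part 4 follows because $\sum_a|W_a|\le8K$. ∎

**Example B.5.** Consider a random palindrome cut into an even number $K$ of equal blocks. Apart from a few positions near the cuts, the pieces pair block $a$ with block $K+1-a$. If a prefix of random length is added, the pairing depends on that length. The graph $G$ is then random, and the sampler has to discover it.

**Lemma B.6 (Near Additivity).** Let $X$ be as in Lemma B.4, and let $A_1,A_2,A_3$ be fixed subsets of three disjoint intervals. With probability at least $1-L^{-10}$,
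$$|\iota(A_1\cup A_2;A_3)-\iota(A_1;A_3)-\iota(A_2;A_3)|\le\lambda.$$

*Proof.* We may assume the three sets are nonempty. Extend the intervals to a partition into three blocks and apply Lemma B.4. Then $Z$ takes at most $(gL)^{48}$ values. With $A_J=\bigcup_{j\in J}A_j$, the expression to be bounded is
$$\sum_{J\subseteq\{1,2,3\}}(-1)^{|J|}s(A_J).$$

Replace each $s(A_J)$ by $-\log P(X_{A_J}\mid Z)$. The resulting sum splits over the pieces. Each piece misses some $A_j$, so its terms for $J$ and $J\cup\{j\}$ cancel. The resulting sum is therefore zero.

Each of the seven nontrivial replacements changes a term by $\log\big(P(Z\mid X_{A_J})/P(Z)\big)$. This is a pointwise mutual information, and it is at most $-\log P(Z)$. Apply Lemma A.1 with $t=10\log(gL)$. Outside an event of probability $8(gL)^{-10}\le L^{-10}$, all seven changes have absolute value at most $58\log(gL)$. ∎

For a piece $e$ joining two blocks, define
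$$F_e(h,h')=\iota(U_h\cap\alpha_e;\,U_{h'}\cap\beta_e),$$
where $\iota$ is computed under $q_e$. The next lemma is the reason for the multi-scale shifts.

**Lemma B.7 (Information Does Not Jump).** Fix such a piece $e$ and a level $h$. Draw the tokens from $q_e$, independently of the shifts. Then
$$F_e(h,h)\le O(\log^2L)\big(F_e(h+1,h+1)_++\lambda\log L\big)+\zeta_e,$$
where $\zeta_e\ge0$ and $\mathbb E\zeta_e=O(\lambda)$.

*Proof.* We change the level in one arm at a time. Let $B$ be the block containing $\alpha_e$, and fix $Y\subseteq\beta_e$. For intervals $I\subseteq B$ and $v\in\{h,h+1\}$, put
$$\Gamma_v(I)=\iota(U_v\cap\alpha_e\cap I;\,Y).$$
Condition on the shifts, apply Lemmas A.1 and B.6, and take a union bound. Outside an event of probability $O(L^{-7})$, the following hold for both values of $v$:

- (i) $\Gamma_v(I)\ge-\lambda$ for all $I$;
- (ii) $\Gamma_v(I)\le\lambda$ when $|I|=1$;
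- (iii) $|\Gamma_v(I\cup I')-\Gamma_v(I)-\Gamma_v(I')|\le\lambda$ for all adjacent $I,I'$.

Call a dyadic interval *$v$-heavy* if $\Gamma_v(I)\ge4\lambda$. Let $N_j(v)$ count the $v$-heavy dyadic intervals of length $2^j$ in $B$.

**Step 1: few heavy intervals imply little information.** Starting from $B$, repeatedly halve every $h$-heavy interval. By (ii), this ends with intervals that are not heavy, after at most $\sum_jN_j(h)$ splits. By (iii),
$$\Gamma_h(B)\le5\lambda\Big(1+\sum_{j=0}^kN_j(h)\Big).\tag{1}$$

**Step 2: many heavy intervals imply much information.** Let $N=N_j(h+1)$. These $N$ intervals and at most $N+1$ gaps partition $B$. By (i) and (iii), $\Gamma_{h+1}(B)\ge4\lambda N-\lambda(N+1)-2\lambda N$. Hence
$$N_j(h+1)\le1+\Gamma_{h+1}(B)_+/\lambda.\tag{2}$$

**Step 3: heavy intervals appear gradually.** This step does not condition on (i)–(iii). Fix $j$, and condition on the tokens and on all shifts of intervals of other lengths. For $I$ of length $2^j$, the set $U_v\cap I$ depends only on $\xi_I-v$. So the indicator that $I$ is $v$-heavy has the form $\psi_I(\xi_I-v)$, and for each $v$ these indicators are independent.

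Since $\Pr(\xi_I=r+1)=\frac12\Pr(\xi_I=r)$ for $r\ge0$, we have
$$\mathbb E\psi_I(\xi_I-h)\le2\,\mathbb E\psi_I(\xi_I-h-1).$$
Apply both bounds of Lemma A.1(3) with $t=4\log L$. With probability at least $1-2L^{-4}$,
$$N_j(h)\le8N_j(h+1)+36\log L.\tag{3}$$

Combining (1)–(3) over the $k+1$ lengths gives, with probability $1-O(L^{-3})$,
$$\Gamma_h(B)\le O(\log L)\big(\Gamma_{h+1}(B)_++\lambda\log L\big).$$

The two blocks have independent shifts, so we may take $Y=U_h\cap\beta_e$. This bounds $F_e(h,h)$ in terms of $F_e(h+1,h)$. Exchanging the arms and taking $Y=U_{h+1}\cap\alpha_e$ bounds $F_e(h+1,h)$ in terms of $F_e(h+1,h+1)$.

Let $\zeta_e=s(\alpha_e)$ if either bound fails, and $\zeta_e=0$ otherwise. The claimed inequality always holds, since $F_e(h,h)\le s(\alpha_e)$. By Lemma A.1(2), $(\mathbb Es(\alpha_e)^2)^{1/2}\le L\log g+2$. Cauchy–Schwarz gives $\mathbb E\zeta_e=O(\lambda)$. ∎

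We next analyze the probes at a fixed level $h$. From now on $Z$, $G$ and $W_a$ refer to the blocks $B_1,\dots,B_K$. Define the symmetric matrix
$$F_{ab}=\sum_{e\in Z\text{ joining }a,b}F_e(h+1,h+1),$$
which is supported on $G$.

**Lemma B.8 (Probes Are Noisy Linear Measurements).** $\mathbb E\|y-\Phi F\|_*=O(K\lambda)$.

*Proof.* Fix the shifts. The positions shown by each probe are then deterministic. Define $\ell^q_a$ and $\ell_a^Z$ like $\ell_a$, with $p_\theta(x_i\mid x_A)$ replaced by $q(x_i\mid x_A)$ and $P(x_i\mid x_A,Z)$ respectively. For $i\in B_a$ lying in piece $e$, Lemma B.4 gives
$$P(x_i\mid x_A,Z)=q_e\big(x_i\mid x_{A\cap(\alpha_e\cup\beta_e)}\big)=P(x_i\mid x_A,W_a).$$

Compare the tests $(T,\emptyset)$ and $(T,S)$. A piece that does not join $a$ to a block of $S$ contributes equally to $\ell_a^Z$ in both. For a piece that does, the chain rule shows that the contributions differ by $F_e(h+1,h+1)$. Thus
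$$\ell^Z_a(T,\emptyset)-\ell^Z_a(T,S)=\sum_{c\in S}F_{ac}.$$
Averaging over $\Pi_{ab}$ gives $(\Phi F)_{ab}$. Hence $\|y-\Phi F\|_*\le2\sum_a\nu_a$, where $\nu_a$ is the maximum of $|\ell_a-\ell_a^Z|$ over the tests with $a\in T$.

Fix such a test. Let $A_u$ be the set shown by probe $u$, and let $i_u$ be the position scored in block $a$. These sets form a chain
$$\emptyset\subseteq A_1\subset A_1\cup\{i_1\}\subseteq A_2\subset A_2\cup\{i_2\}\subseteq\cdots.$$

Put $\rho_1=\ell_a-\ell_a^q$. Taking conditional expectations along the chain gives $\mathbb Ee^{-\rho_1}\le1$. Also $\mathbb E\rho_1\le m\epsilon_{\rm learning}\le1$. By Lemma A.1, $\mathbb E|\rho_1|\le3$.

To each link $A\subseteq A'$ of the chain assign the increment
$$\delta=\log\frac{P(W_a\mid X_{A'})}{P(W_a\mid X_A)}=\log\frac{P(X_{A'}\mid X_A,W_a)}{P(X_{A'}\mid X_A)}.$$
It satisfies $\mathbb E[e^{-\delta}\mid X_A,W_a]\le1$. The increments of the links that add some $i_u$ sum to $\rho_2=\ell_a^q-\ell_a^Z$. Let $\rho_3$ be the sum of the other increments. Then $\mathbb Ee^{-\rho_2}\le1$ and $\mathbb Ee^{-\rho_3}\le1$. Telescoping gives $\rho_2+\rho_3\le-\log P(W_a)$, so
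$$|\rho_2|\le-\log P(W_a)+(\rho_2)_-+(\rho_3)_-.$$

The first term is the same for all $n$ tests. Summing the other terms and $|\rho_1|$ over the tests gives $\mathbb E\nu_a\le H(W_a)+5n$. Lemma B.4(4) completes the proof. ∎

**Lemma B.9 (The Coloring Separates Dependent Blocks).** The sum of $|F_{ab}|$ over pairs $a<b$ of equal color is at most $32\|y-\Phi F\|_*$.

*Proof.* Put $\Delta=\hat F-F$, $r=\|y-\Phi F\|_*$ and $\hat r=\|y-\Phi\hat F\|_*$. For all $a\ne b$,
$$|\Delta_{ab}|\le|(\Phi\Delta)_{ab}|+\tfrac1{16}\sum_c|\Delta_{ac}|.$$
Sum this over the edges $a\to b$ of $G$, oriented with out-degrees at most two. Writing $\Delta_G$ for the restriction of $\Delta$ to $G$, we get
$$\|\Delta_G\|_1\le2\|\Phi\Delta\|_*+\tfrac14\|\Delta\|_1\le2(r+\hat r)+\tfrac14\|\Delta\|_1.$$

Since $F$ is supported on $G$, we have $\|\hat F\|_1\ge\|F\|_1+\|\Delta\|_1-2\|\Delta_G\|_1$. Optimality of $\hat F$ gives $\|\hat F\|_1\le\|F\|_1+4(r-\hat r)$. Therefore
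$$\|\Delta\|_1\le2\|\Delta_G\|_1+4(r-\hat r)\le8r+\tfrac12\|\Delta\|_1,$$
and $\|\Delta\|_1\le16r$.

By the choice of $\hat G$, the weight of $|\hat F|$ outside $\hat G$ is at most its weight outside $G$, which is at most $\|\Delta\|_1$. So the weight of $|F|$ outside $\hat G$ is at most $2\|\Delta\|_1$. Pairs of equal color lie outside $\hat G$. ∎

In a stage of level $h$, let $Y_a$ be the tokens in $(U_h\setminus U_{h+1})\cap B_a$. Consider the total correlation of the sequences $Y_a$ of the current color, given the tokens generated before the stage. Let $\tau_h$ be the sum of these quantities over the five stages, with $\tau_h=0$ for $h>\sigma_{\max}$.

**Lemma B.10 (Total Correlation at One Level).** For every $h\ge0$, $\mathbb E\tau_h=O(K\lambda\log^3L)$.

*Proof.* Fix the shifts and the history $x_A$ before a stage. Then
$$\operatorname{TC}\big((Y_a)_a\mid x_A\big)\le\sum_aI(Y_a;Z\mid x_A)+\operatorname{TC}\big((Y_a)_a\mid x_A,Z\big).$$

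Given $x_A$, the law of $Y_a$ depends on $Z$ only through $W_a$. Hence $I(Y_a;Z\mid x_A)\le H(W_a\mid x_A)$. Over the five stages, these terms have expected sum at most $5\sum_aH(W_a)=O(K\lambda)$.

The last term splits over the pieces, which remain independent given $x_A$ and $Z$. Only a piece joining two blocks of the current color contributes. Its generated positions are exactly those in $U_{h+1}$. Its contribution is the conditional mutual information between the new tokens of its two arms, which is the conditional expectation of
$$F_e(h,h)-F_e(h,h+1)-F_e(h+1,h)+F_e(h+1,h+1).$$

Let $\mathcal M$ be the set of pieces that join blocks of equal color. It is determined by $Z$ and the tokens in $U_{h+1}$, so we can remove the conditioning by the tower rule. By Lemma A.1, each $F_e(\cdot,\cdot)_-$ has mean at most one given $Z$ and the shifts. There are at most $4K$ pieces, so
$$\mathbb E\tau_h\le O(K\lambda)+\mathbb E\sum_{e\in\mathcal M}\big(F_e(h,h)+F_e(h+1,h+1)_+\big).\tag{4}$$

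Using $z_+=z+z_-$ and Lemmas B.8 and B.9,
$$\mathbb E\sum_{e\in\mathcal M}F_e(h+1,h+1)_+\le32\,\mathbb E\|y-\Phi F\|_*+4K=O(K\lambda).$$
Now apply Lemma B.7 to every joining piece, conditionally on $Z$. Bound the sum of the $\zeta_e$ over $\mathcal M$ by their sum over all joining pieces. Substituting into (4) proves the claim. ∎

**Proof of Theorem 4.3.** Since $\mathbb E(4/3)^{\xi_I}=3/2$, Markov's inequality gives
$$\mathbb E|U_h|\le L(3/2)^{k+1}(3/4)^h\le2L^2(3/4)^h.$$
So there is $h_0=O(\log L)$ with $\sum_{h>h_0}\mathbb E|U_h|\le1$. In particular, $\mathbb E\sigma_{\max}=O(\log L)$.

Use Lemma B.10 for $h\le h_0$, and the trivial bound $\tau_h\le|U_h|\log g$ for $h>h_0$. Since $K\le2L/m$ and $m^2\ge L\lambda\log^4L/\epsilon$,
$$\sum_h\mathbb E\tau_h=O(K\lambda\log^4L)=O(\epsilon m).$$

In the run along $X$, the colorings and the histories at the start of the stages do not depend on the delays. We can therefore apply Lemma A.3 to each stage, conditionally on the shifts and on that history. The expected total cost is $O(\epsilon m)/D$, which is at most $\epsilon/2$ when $C_0$ is large enough.

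On every run, the number of calls is at most
$$N_{\rm calls}=(\sigma_{\max}+1)\big(nm+5m+5\max_ad_a\big),$$
which depends only on the seed. The two factors are independent, and $\mathbb E\max_ad_a\le D(1+\log K)$. Hence $\mathbb EN_{\rm calls}\le N_0$ for some $N_0=O(m\log^2L)$.

Before making any call, redraw the seed until $N_{\rm calls}\le2N_0$. This conditions on an event of probability at least $1/2$. Costs are nonnegative, so the expected total cost is now at most $\epsilon$. By Lemma A.2, the seed-averaged KL divergence is at most $\epsilon+L\epsilon_{\rm learning}$. Convexity gives the same bound for the output distribution. Finally, $2N_0=O(\sqrt{L\lambda/\epsilon}\,\log^4L)$. ∎

## C Proof for Theorem 4.4 and Theorem 4.5

### C.1 Proof for Theorem 4.4

Take $\lfloor L/(4R)\rfloor\ge L/(8R)$ independent blocks of length $4R$, and fill the remaining positions with zeros. Each block contains a single 1 at a uniform position. A two-state automaton with position-dependent weights generates this distribution, so it is context-free of constant size.

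**One block.** By backward induction, some deterministic rule maximizes the probability of producing a valid block in $R$ steps. As long as it has drawn only zeros, this rule follows a fixed sequence of unmasking sets, which we may assume covers the block. List the positions in that order.

When $w$ positions are masked and no 1 has appeared, each has marginal probability $1/w$ of being 1. For the first $2R$ listed positions, this probability lies in $[1/(4R),1/(2R)]$. Among these positions, at least $R$ consecutive pairs $(j,j+1)$ are unmasked in the same step.

For such a pair, consider the event that the first $j-1$ listed tokens are 0 and the next two are 1. It has probability at least
$$\Big(1-\frac1{2R}\Big)^{2R}\frac1{16R^2}\ge\frac1{64R^2}.$$
These events are disjoint, and each makes the block invalid. So the best success probability is at most $1-1/(64R)$.

**All blocks.** Let $V_r(z)$ be the best success probability for one block in state $z$ with $r$ steps left. Under any sampler, consider the product of these values over the blocks.

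While the product is positive, the context has positive probability under $q$, so the marginals of each block depend only on that block. Given the selected set, the blocks evolve independently, and the conditional mean of each factor does not increase. Once the product is zero, it stays zero. It is therefore a supermartingale. Its final value is the indicator that the output is valid, so
$$1-\operatorname{SER}(p)\le\Big(1-\frac1{64R}\Big)^{L/(8R)}\le e^{-L/(512R^2)}.\qquad∎$$

### C.2 Proof for Theorem 4.5

Take the rules $S\to\#S\mid P$, each of weight $1$, and the rules
$$P\to0P0\mid1P1\mid0\mid1\mid00\mid11,$$
each of weight $1/2$. The palindromes of each positive length have total weight one. So at length $L$, the string consists of $J$ copies of $\#$ followed by a uniform binary palindrome, where $J$ is uniform on $\{0,\dots,L-1\}$.

Fix the unmasking sets, and let $A(i)$ be the set of positions unmasked in steps before that of $i$. By Lemma A.2,
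$$D_{\rm KL}(q\|p)=\sum_iH(X_i\mid X_{A(i)})-H(X)\ge\sum_iH(X_i\mid X_{A(i)},J)-H(X\mid J)-\log L.$$

Given $J$, the palindrome consists of independent fair bits, each copied to a mirrored pair of positions, and possibly one middle bit. Hence the difference of conditional entropies equals $\log2$ times the expected number of mirrored pairs that are unmasked in the same step.

Two positions $i<i'$ greater than $L/2$ are mirrored exactly when $J=i+i'-L-1$, which has probability $1/L$. There are at least $L/2$ such positions. By convexity, at least $L^2/(8R)-L/4$ pairs of them share a step. The expected number of mirrored pairs sharing a step is therefore at least $L/(8R)-1/4$, which proves the theorem. ∎
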